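# Universal Nonconvex Landscapes in Full-Order $\mathcal H_\infty$ Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback $\mathcal H_\infty$ control has a convex reformulation, from which Zheng, Pai and Tang deduced that non-degenerate Clarke stationary policies are globally optimal. We show that, without non-degeneracy, the landscape can be as complicated as that of an arbitrary polynomial. For every polynomial $f$, we construct a plant satisfying their assumptions whose landscape contains an exact copy of $f$ inside an open set of minimal full-order policies. Every local minimizer of $f$ becomes a spurious local minimizer of the $\mathcal H_\infty$ cost. Consequently, a plant with $n$ states can have $2^{\Omega(\sqrt n)}$ distinct spurious local minimum values, all worse than the optimum by any prescribed factor. Deciding local optimality is $\forall\mathbb R$-hard, and in particular co-NP-hard. These conclusions persist when the policy order is any fixed multiple of $n$. We also prove a positive result for every plant: each full-order policy is joined to any better one, up to similarity, by a path of non-increasing cost.

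## 1 Introduction

Direct policy search treats controller design as optimization over the entries of the controller. The resulting problems are nonconvex, but several are benign. In state-feedback $\mathcal H_\infty$ control, Clarke stationarity implies global optimality [7]. In linear quadratic Gaussian (LQG) control, minimal stationary policies are optimal [6], and the full-order landscape has no spurious local minima [3].

Zheng, Pai and Tang [1, 2] developed a common theory for LQG and output-feedback $\mathcal H_\infty$ control. It certifies every stationary policy that has a *non-degenerate* Lyapunov certificate. For LQG, they showed that minimal stationary policies have such a certificate, and they conjectured the same for $\mathcal H_\infty$ control [1, Conjecture 5.1]. They also expected strict saddles to exist.

These questions are part of a broader one: how much does hidden convexity restrict the landscape when no such certificate exists? We show that it allows every polynomial local behavior, although it still forces a strong global property.

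### 1.1 Our contributions

1. **Local universality.** Every polynomial landscape occurs inside a full-order $\mathcal H_\infty$ landscape, with its stationary points and local minimizers preserved (Theorem 3.1). The policies are minimal and carry no structural constraint. This gives saddles, superpolynomially many spurious values, and open sets of initial policies from which subgradient flow fails (Corollaries 3.1 and 3.2). In particular, [1, Conjecture 5.1] is false.

2. **Hardness of local optimality.** Deciding whether a given full-order policy is a local minimizer is $\forall\mathbb R$-hard (Theorem 3.2). This holds although the globally optimal value is given by a semidefinite program.

3. **Monotone descent from every policy.** For every plant, each full-order policy can be deformed into any better one, up to similarity, without ever increasing the cost (Theorem 4.1). Hence every spurious local minimizer lies on a plateau that has an exit.

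### 1.2 Related work

**Policy optimization for nonsmooth robust control.** Soleymani and Jaillet [4] made the guarantee of [1] quantitative on compact sets of non-degenerate certificates. Hu and Zheng [5] proved that *strict* sublevel sets have at most two path components, related by similarity. This is the closest result to Theorem 4.1, but its paths may increase the cost and it does not cover the set of optimal policies. Our proof of Theorem 4.1 is a geometric version of the change of variables in [8] that needs no invertibility.

**Universality and complexity.** Local optimality is co-NP-hard for quartic polynomials [10], and several constrained controller design problems are NP-hard [9]. In those settings the global problem is hard as well. Our notion of universality is inspired by Mnëv's theorem [11]. Encoding polynomials by circles and linear relations is reminiscent of universality for linkages [13].

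**Landscapes in machine learning.** Embedding a small neural network in a larger one can create flat families of local minima [14]. Non-increasing paths are used in [15] to exclude spurious valleys. We borrow these viewpoints but use none of the results.

### 1.3 Paper outline

Section 2 states the problem. Section 3 presents the universality theorem and its construction. Section 4 treats monotone paths, and Section 5 concludes. Technical proofs are in Appendices A and B.

**Notations.** The imaginary unit is $\mathrm j$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. A *unit* is a stable proper rational function with a stable proper inverse.

## 2 Motivations and Problem Statement

### 2.1 System dynamics and dynamic policies

We use the setting of [1]:
$$
\dot x=Ax+Bu+W^{1/2}w,\qquad y=Cx+V^{1/2}v,\qquad z=\begin{bmatrix}Q^{1/2}x\\R^{1/2}u\end{bmatrix},\qquad x\in\mathbb R^n. \tag{1}
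$$

**Assumption 1.** We have $Q,W\succeq0$ and $R,V\succ0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

A policy of order $q$ has the form
$$
\dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y,\qquad u=C_{\mathsf K}\xi+D_{\mathsf K}y,\qquad 
\mathsf K=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\B_{\mathsf K}&A_{\mathsf K}\end{bmatrix},\qquad\xi\in\mathbb R^q.
$$
It is *full-order* if $q=n$, and *minimal* if it is controllable and observable. Two policies are *similar* if they differ by a linear change of $\xi$.

Let $\mathcal C_q$ be the open set of internally stabilizing policies. Let $J(\mathsf K)$ be the $\mathcal H_\infty$ norm of the closed loop from $(w,v)$ to $z$. Replacing $W^{1/2}$ and $Q^{1/2}$ by other factors of $W$ and $Q$ does not change $J$.

The function $J$ is semialgebraic by the Tarski–Seidenberg theorem. We also use three known facts.

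- **(F1)** $J$ is locally Lipschitz and subdifferentially regular. Thus $\mathsf K$ is Clarke stationary if and only if all directional derivatives at $\mathsf K$ are nonnegative [1, Lemma 5.1 and Appendix B].
- **(F2)** Under Assumption 1, a minimal policy gives a minimal closed loop [1, Appendix A.5].
- **(F3)** A stable minimal system with state $h$, input $w$, output $z$ and norm at most $\gamma>0$ has a matrix $P\succ0$ with $\frac{d}{dt}h^{\mathsf T}Ph+|z|^2\le\gamma^2|w|^2$ [1, Lemma 3.2].

### 2.2 Problem statements

A full-order policy is *non-degenerate* if its closed loop has such a matrix $P$ at $\gamma=J(\mathsf K)$ with an invertible plant–policy block. By [1, Theorem 5.2], non-degenerate Clarke stationary policies are globally optimal. We drop non-degeneracy and ask two questions.

1. Which local landscapes can occur, and can their local minimizers be recognized efficiently?
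2. Can the cost always be lowered toward its infimum without first being raised?

A local minimizer that is not global is called *spurious*.

## 3 Local Universality of the $\mathcal H_\infty$ Landscape

### 3.1 Main technical results

**Theorem 3.1 (Universality).** *Let $f:\mathbb R^k\to\mathbb R$ be a polynomial, $\kappa\ge1$ an integer, and $0<\eta\le1/3$. There exist*

- *an open-loop stable plant (1) satisfying Assumption 1, with $B$ of full column rank and $C$ of full row rank;*
- *an open set $\mathcal U\subset\mathcal C_{\kappa n}$ of minimal policies;*
- *a linear map $\pi$ with $\pi(\mathcal U)=(-1,1)^k$, and an analytic map $\sigma:(-1,1)^k\to\mathcal U$ with $\pi\circ\sigma=\mathrm{id}$;*
- *constants $c_0\in\mathbb R$ and $\epsilon>0$,*

*such that*
$$
J(\mathsf K)^2\ge c_0+\epsilon f(\pi(\mathsf K))\quad\text{on }\mathcal U,\qquad J(\sigma(t))^2=c_0+\epsilon f(t)\quad\text{on }(-1,1)^k. \tag{2}
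$$
*Moreover, $J\ge1$ on $\mathcal U$, whereas $\inf_{\mathcal C_{\kappa n}}J\le\eta$.*

The full-order case is $\kappa=1$. The construction gives $n=O(\kappa^2d^2)$, where $d$ is the size of a circuit computing the monomials of $f$, as defined in Section 3.2.

The inequality in (2) holds on an open subset of the whole policy space. It therefore transfers local minimality from $f$ to $J$.

**Corollary 3.1.** *In Theorem 3.1:*

1. *$\sigma(t)$ is Clarke stationary if and only if $\nabla f(t)=0$.*
2. *$\sigma(t)$ is a local minimizer of $J$ if and only if $t$ is a local minimizer of $f$. All these minimizers are spurious.*
3. *For fixed $\kappa$ and any $\eta$, there are plants of arbitrarily large dimension $n$ with $2^{\Omega(\sqrt n)}$ distinct local minimum values on $\mathcal C_{\kappa n}$, each at least $1/\eta$ times the infimum.*

*Proof.* In statements 1 and 2, the "if" directions follow from the inequality in (2). The "only if" directions follow by restricting $J$ to $\sigma$, using (F1) for statement 1.

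For statement 3, let $p(r)=r^4-r^2/2+r/100$. It has two local minimizers in $(-1,1)$, with different values. Hence $f(t)=\sum_{l=1}^k2^lp(t_l)$ has $2^k$ distinct local minimum values in $(-1,1)^k$. For this polynomial $d=3k$, so $n=O(k^2)$. ∎

With $\kappa=1$, these stationary policies are minimal but not optimal, which disproves [1, Conjecture 5.1]. Taking $f=t_1^2-t_2^2$ gives a saddle with a curve of quadratic descent.

Recall that $\forall\mathbb R$ is the class of problems reducible in polynomial time to the universal theory of the reals. It contains co-NP.

**Theorem 3.2 (Hardness).** *Fix $\kappa\ge1$. Given a rational plant satisfying Assumption 1 and a rational minimal policy $\mathsf K\in\mathcal C_{\kappa n}$, it is $\forall\mathbb R$-hard to decide whether $\mathsf K$ is a local minimizer of $J$.*

Spurious minimizers also affect local search. A *subgradient trajectory* is an absolutely continuous solution of $\dot{\mathsf K}\in-\partial J(\mathsf K)$.

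**Corollary 3.2.** *Let $\mathsf K^\circ$ be a local minimizer from Corollary 3.1.*

1. *Every subgradient trajectory starting near $\mathsf K^\circ$ has cost at least $1$ for all time.*
2. *There is $c>0$ with the following property for all small $\nu>0$. If the matrices in (1) are perturbed by at most $\nu$, every trajectory starting within $\nu$ of $\mathsf K^\circ$ has cost at least $1-O(\nu)$ until time $c/\nu$.*

Theorem 3.2 and Corollary 3.2 are proved in Appendices A.3 and A.4.

### 3.2 Construction of the plant and the policies

We first build a *core* plant whose static gains encode $f$. Dynamic feedback could improve these gains. To block that improvement locally, we occupy all policy states with independent *side* plants. Diverting a state toward the core then incurs a second-order penalty and brings at most a third-order benefit.

**Step 1: Encoding the polynomial.** A *circuit* of size $d$ consists of nodes
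$$
a_l=t_l\quad(l\le k),\qquad a_l=\tfrac12\ell_l^2\quad(k<l\le d),
$$
where $\ell_l$ is a rational linear form in $a_1,\dots,a_{l-1}$. Since $xy=\frac12(x+y)^2-\frac12x^2-\frac12y^2$, we can choose the circuit so that each nonconstant monomial of $f$ is a linear form in $a$. For fixed degree, $d$ is polynomial in $k$.

For small $t$, put
$$
b_l=\sqrt{1-a_l^2}-1\quad(l\le d),\qquad b'_l=\sqrt{1-\ell_l^2}-1\quad(k<l\le d).
$$
Write $\zeta(t)=(a,b,b')\in\mathbb R^M$ and $u(t)=(1,\zeta(t))$. The pairs $(\lambda,\beta)=(a_l,b_l)$ and $(\ell_l,b_l')$ are called *circles*, because $\lambda^2+(1+\beta)^2=1$. These identities give
$$
|\zeta(t)|^2=-2\sum_{l\le d}b_l-2\sum_{l>k}(b'_l+a_l), \tag{3}
$$
which is linear in $\zeta(t)$.

Now treat $u=(u_0,a,b,b')\in\mathbb C^{M+1}$ as a free variable. A *test* is a matrix $L_i\in\mathbb C^{4\times(M+1)}$ together with a row vector $g_i$. We use the following tests, padding $L_i$ with zero rows.

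| Group | $\lvert L_iu\rvert^2$ | $1-g_iu$ | $\nabla_iu$ |
|---|---|---|---|
| I, $+$ | $\lvert u_0\rvert^2$ | $1$ | $u_0$ |
| I, $-$ | $\lvert u_0\rvert^2$ | $1-2u_0$ | $-u_0$ |
| II, $\pm$ | $\lvert u_0+b_l\pm\mathrm ja_l\rvert^2$ | $1+b_l\mp\mathrm ja_l$ | $u_0\pm2\mathrm ja_l$ |
| III, $+$ | $\lvert u_0+\beta+\mathrm j\lambda\rvert^2$ | $1$ | $u_0+\beta+\mathrm j\lambda$ |
| III, $-$ | $\lvert u_0\rvert^2$ | $1+\beta+\mathrm j\lambda$ | $u_0-\beta-\mathrm j\lambda$ |
| IV | $\frac14\big(\lvert\ell_l\rvert^2+\lvert u_0-a_l\rvert^2+\lvert u_0+b_l\rvert^2+\lvert(1+\mathrm j)u_0\rvert^2\big)$ | $1$ | $u_0+\frac14(b_l-a_l)$ |
| IV | $\frac14\big(\lvert u_0+b_l'\rvert^2+\lvert u_0+a_l\rvert^2+\lvert u_0+b_l\rvert^2+\lvert u_0\rvert^2\big)$ | $1$ | $u_0+\frac14(b_l+b_l'+a_l)$ |

There is one group I, one group II for each $l\le d$, one group III for each circle, and one group IV for each $l>k$. Put $e=\kappa+2$. Each group of type I, II or III consists of $e+2$ consecutive tests with alternating signs. Each group IV consists of the two tests shown.

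Number the tests $i=1,\dots,N$, so that $N=O(\kappa d)$. Assign test $i$ the frequency $\omega_i=i$.

Substitution gives
$$
|L_iu(t)|=|1-g_iu(t)|=1\qquad\text{for all }i. \tag{4}
$$
The last column of the table records the linearization at $u(0)=(1,0)$:
$$
|L_i(u(0)+h)|^2-|1-g_i(u(0)+h)|^2=2\operatorname{Re}\nabla_ih+O(|h|^2).
$$

Let $\chi(s)=(s+1)^e-\frac12$, which is Hurwitz. Let $\mathcal P$ be the space of $(M+1)$-vectors $X(s)$ with entries $P(s)/\chi(s)$, where $P$ is real and $\deg P\le e$. We name the entries $u_0,a,b,b'$ as before, and let $|X|$ be the norm of the numerator coefficients. Let $\mathcal P_0$ be the subspace where $a_1,\dots,a_k$ vanish at $s=\infty$.

**Lemma 3.1 (Rigidity).** *There is $c_1>0$ such that*
$$
\max_i\operatorname{Re}\nabla_iX(\mathrm j\omega_i)\ge c_1|X|\qquad\text{for all }X\in\mathcal P_0. \tag{5}
$$
*Moreover, if $X\in\mathcal P$ and $\nabla_iX(\mathrm j\omega_i)=0$ for all $i$, then $X=0$.*

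*Proof.* A real polynomial of degree at most $e$ with weakly alternating signs at $e+2$ increasing points is zero. Indeed, its divided difference at those points vanishes and is a sum of terms of one sign, so every term vanishes.

For $F=P/\chi$, both $|\chi(\mathrm j\omega)|^2\operatorname{Re}F(\mathrm j\omega)$ and $|\chi(\mathrm j\omega)|^2\operatorname{Im}F(\mathrm j\omega)/\omega$ are polynomials in $\omega^2$ of degree at most $e$. Alternation of the real part at $e+2$ frequencies thus gives $F(s)=-F(-s)$, and stability forces $F=0$. Alternation of the imaginary part gives $F(s)=F(-s)$, so $F$ is constant.

Suppose $\operatorname{Re}\nabla_iX(\mathrm j\omega_i)\le0$ for all $i$. We use the groups in order.

- Group I gives $u_0=0$.
- Groups II then show that every $a_l$ is a real constant.
- Groups III then give $b=b'=0$.
- Groups IV give $a_l=0$ for $l>k$.

If $X\in\mathcal P_0$, it follows that $X=0$, and compactness of the unit sphere gives (5). If $X\in\mathcal P$ and all $\nabla_iX(\mathrm j\omega_i)$ vanish, groups II also give $a_l=0$ for $l\le k$. ∎

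**Step 2: The core plant.** The next lemma realizes the tests as peaks of a single frequency response. It is proved in Appendix A.1.

**Lemma 3.2.** *There are $\delta_0>0$ and a stable, strictly proper, real rational matrix*
$$
G=\begin{bmatrix}G_{zw}&G_{zu}\\G_{yw}&G_{yu}\end{bmatrix}=\begin{bmatrix}C_z\\C_c\end{bmatrix}(sI-A_c)^{-1}\begin{bmatrix}B_w&B_c\end{bmatrix},
$$
*with scalar $w$ and $y$, $z\in\mathbb R^4$ and $u\in\mathbb R^{M+1}$, such that:*

1. *The realization has dimension $n_c=O(\kappa d^2)$. It is controllable from each single input and observable from each single output.*
2. *$G_{zu}(\mathrm j\omega_i)=\pm L_i$, $G_{yu}(\mathrm j\omega_i)=g_i$, and $\|G_{zw}\|_\infty\le\eta$.*
3. *Take $W=B_wB_w^{\mathsf T}$, $Q=C_z^{\mathsf T}C_z$, $V=1$, and any input weight $R_c\succ0$ with $\|R_c\|\le\delta_0$. For $|t|\le\delta_0$, the static gain $u(t)$ is stabilizing and has cost at most $\gamma_t$, where*
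$$
\gamma_t^2:=1+u(t)^{\mathsf T}R_cu(t).
$$

**Step 3: Occupying the policy states.** The full plant is the direct sum of the core and $\kappa n_c$ copies of
$$
\dot x=-x+u+w,\qquad y=x+v,\qquad z=\eta\,(x,u).
$$
It is stable, satisfies Assumption 1, and has $n=(\kappa+1)n_c$ states. Its matrix $C$ has full row rank because $C_c\ne0$. If $B_cu=0$ for a real $u$, then $g_iu=0$ for all $i$, and groups I and III give $u=0$. Thus $B$ has full column rank.

Let $\mathsf K(t)$ apply the static gain $u(t)$ to the core, and a fixed minimal realization of $\frac12(s+1)^{-(\kappa+1)}$ to each side plant. This policy is minimal and has order $\kappa(\kappa+1)n_c=\kappa n$.

Each side loop has characteristic polynomial $\chi$. With $P_s=1/(s+1)$, its transfer matrix is
$$
\eta\left(\begin{bmatrix}P_s&0\\0&0\end{bmatrix}+\begin{bmatrix}P_s\\1\end{bmatrix}\frac{P_s^{\kappa+1}}{2-P_s^{\kappa+2}}\begin{bmatrix}P_s&1\end{bmatrix}\right),
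$$
whose norm is at most $3\eta\le1$. Hence Lemma 3.2 gives
$$
J(\mathsf K(t))\le\gamma_t. \tag{6}
$$

For an arbitrary policy $\mathsf K$ of order $\kappa n$, let $D\in\mathbb R^{M+1}$ be its feedthrough from the core measurement to the core input. Let $\pi_0(\mathsf K)$ consist of the entries $a_1,\dots,a_k$ of $D$.

**Proposition 3.1.** *There is $\delta\in(0,\delta_0]$ with the following property. If $\|R_c\|\le\delta$ and $|\mathsf K-\mathsf K(0)|<\delta$, then $\mathsf K$ is stabilizing and minimal, and*
$$
J(\mathsf K)\ge\gamma_{\pi_0(\mathsf K)}.
$$

The proof, in Appendix A.2, allows every entry of $\mathsf K$ to vary.

### 3.3 Proof of Theorem 3.1

Choose $\vartheta>0$ so that $|\mathsf K(t)-\mathsf K(0)|<\delta$ on $(-\vartheta,\vartheta)^k$. By (3) and the choice of the circuit, there is $r\in\mathbb R^M$ with
$$
|\zeta(t)|^2+r^{\mathsf T}\zeta(t)=f(t/\vartheta)-f(0).
$$
Set
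$$
R_c=\epsilon\begin{bmatrix}1+|r|^2&r^{\mathsf T}/2\\r/2&I\end{bmatrix}\succ0, \tag{7}
$$
with $\epsilon>0$ small enough that $\|R_c\|\le\delta$. Then
$$
\gamma_t^2=c_0+\epsilon f(t/\vartheta),\qquad c_0=1+\epsilon\big(1+|r|^2-f(0)\big).
$$
Define $\sigma(t)=\mathsf K(\vartheta t)$, $\pi=\pi_0/\vartheta$, and
$$
\mathcal U=\{\mathsf K:\ |\mathsf K-\mathsf K(0)|<\delta,\ \pi(\mathsf K)\in(-1,1)^k\}.
$$
Proposition 3.1 and (6) give (2), and also $J\ge1$ on $\mathcal U$.

Finally, a policy with stable $A_{\mathsf K}$ and all other blocks zero has cost $\max\{\|G_{zw}\|_\infty,\eta\}=\eta$. ∎

**Remark 3.1.** The coefficients of $f$ enter only through (7). A single choice of $(A,B,C,W,V,Q)$ therefore realizes all polynomials of a given degree in $k$ variables, by varying the input weight $R$ alone.

## 4 Monotone Descent from Every Policy

Hidden convexity still constrains the landscape globally, including at degenerate policies.

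**Theorem 4.1 (Monotone paths).** *Let the plant satisfy Assumption 1, and let $q\ge n$. Suppose $\mathsf K_0,\mathsf K_1\in\mathcal C_q$ and $J(\mathsf K_1)\le J(\mathsf K_0)$. Then there is a continuous path in $\mathcal C_q$, from $\mathsf K_0$ to a policy similar to $\mathsf K_1$, along which $J$ is non-increasing.*

In particular, $\mathsf K_1$ can be any global minimizer. Since $\mathrm{GL}_q$ has two path components, every non-strict sublevel set has at most two. This includes the set of optimal policies.

The proof is in Appendix B. We mix the two closed loops on a doubled state space and compress the mixture to $n+q$ dimensions. After a Cayley transform, this compression preserves both the non-strict performance bound and asymptotic stability.

**Remark 4.1.** A monotone path from a spurious local minimizer must begin with a segment of constant cost. Theorem 4.1 shows that such a segment can always be continued to a point where the cost falls. Corollary 3.2 shows that subgradient flow need not find it.

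## 5 Conclusions

Full-order $\mathcal H_\infty$ control has no spurious valleys, yet its local landscape can contain that of any polynomial. This separates it from LQG control, where all full-order local minimizers are global [3]. Neither minimality nor a constant-factor increase in policy order can replace non-degeneracy in the guarantee of [1].

Our plants are direct sums whose input and output dimensions grow with $n$. We do not claim that their local minimizers survive generic perturbations; Corollary 3.2 gives only a long escape time in that case. Whether universality holds with a fixed number of inputs and outputs is not settled here.

## Appendix A: Technical Proofs for Section 3

### A.1 Proof of Lemma 3.2

It suffices to consider $\omega\ge0$. Put $\Delta(\omega)=\min\{1,\min_i|\omega-\omega_i|\}$.

A *flat interpolant* is a function $P(s)/(s+1)^{4N}$, with $P$ real and $\deg P<4N$, that has prescribed values and zero derivatives at the points $\mathrm j\omega_i$. It exists by Hermite interpolation at $\pm\mathrm j\omega_i$, applied entrywise.

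**A window.** For $\mu>0$, define
$$
H(s)=\sum_{i=1}^N\frac{s}{s^2+\omega_i^2},\qquad\phi_\mu=\frac{H}{H+\mu}.
$$
The function $H$ has positive real part in the open right half-plane. On the imaginary axis it is purely imaginary, with $|H|\le N/\Delta$. Therefore $\phi_\mu$ is stable and strictly proper, and
$$
\phi_\mu(\mathrm j\omega_i)=1,\qquad|\phi_\mu(\mathrm j\omega)|^2\le\frac1{1+\mu^2\Delta^2/N^2}. \tag{8}
$$

**A unit with prescribed signs.** Write $g_i=(1-\tau_i,-c_i^{\mathsf T})$. For the tests "I, $-$" we have $\tau_i=-1$ and $c_i=0$. For all other tests, $\tau_i=1$.

Let $h_0$ be the flat interpolant with value $0$ where $\tau_i=1$ and value $\mathrm j$ where $\tau_i=-1$. Put
$$
\Theta=1-(1-\phi_\mu)^2,\qquad h=h_0\Theta.
$$
At each node, $\Theta=1$ and $\Theta'=0$. Elsewhere on the axis, $1-\phi_\mu=1/(1+\mathrm jy)$ for a real $y$, so
$$
|\operatorname{Im}\Theta|=\frac{2|y|}{(1+y^2)^2}<\frac23,\qquad|\Theta|\le3|\phi_\mu|\le\frac{3N}{\mu\Delta}.
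$$
The function $h_0$ differs from its value at the nearest node by $O(\Delta)$. Hence $|\operatorname{Re}h|\le3/4$ on the axis when $\mu$ is large. By the maximum principle, $1\pm h$ are then units. It follows that
$$
U=\left(\frac{1+h}{1-h}\right)^2
$$
is a unit with $U(\infty)=1$, $U(\mathrm j\omega_i)=\tau_i$ and $U'(\mathrm j\omega_i)=0$.

**A preliminary plant.** Let $L(s)$ and $c(s)$ be flat interpolants of $L_i$ and $c_i$. Define $G^0$ by
$$
G^0_{zw}=0,\quad G^0_{yw}=0,\quad G^0_{zu}=U\phi_{\mu'}L,\quad G^0_{yu}=(1-U,\,-Uc^{\mathsf T}),
$$
where $\mu'$ is chosen below. Restrict $t$ so that $|\zeta(t)|\le1$ and $\|c^{\mathsf T}\zeta(t)\|_\infty\le1/2$. All subsequent estimates are uniform in these $t$.

The function $1-G_{yu}^0u(t)=U(1+c^{\mathsf T}\zeta)$ is a unit. The closed-loop map from $(w,v)$ to the four performance outputs of $G^0$ is $[\,0\ \ \phi_{\mu'}F\,]$, where
$$
F=\frac{Lu(t)}{1+c^{\mathsf T}\zeta}.
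$$
By (4) and flatness, $|F|=1$ and $F'=0$ at each node. Taylor's theorem and boundedness give $|F(\mathrm j\omega)|\le1+C_0\Delta^2$ for a constant $C_0$.

Take $\mu'\ge2N(1+C_0)$. Convexity in $\Delta^2\in[0,1]$ gives
$$
(1+C_0\Delta^2)^2(1+\Delta^2)^2\le1+4(1+C_0)^2\Delta^2.
$$
Together with (8), this yields
$$
|\phi_{\mu'}F|\le(1+\Delta^2)^{-1}\le1-\Delta^2/2. \tag{9}
$$

**Controllability and observability.** Let $E_1,\dots,E_{5(M+2)}$ list the matrices $(\mathbf1+\mathbf e_i)(\mathbf1+\mathbf e_l)^{\mathsf T}$ of size $5\times(M+2)$, where $\mathbf 1$ is the all-ones vector and $\mathbf e_i,\mathbf e_l$ are coordinate vectors. They form a basis of rank-one matrices with no zero entries.

Expand $G^0=\sum_\nu(p_\nu/\chi_0)E_\nu$, where $\chi_0$ is a common Hurwitz denominator with $4N\le\deg\chi_0=O(N)$. With $Z=\prod_i(s^2+\omega_i^2)$ and a small $\varepsilon_0>0$, define
$$
G=\sum_\nu\frac{p_\nu}{\chi_0+\nu\varepsilon_0Z^2}\,E_\nu.
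$$
The new denominators are Hurwitz and have the same degree as $\chi_0$. They are pairwise coprime, since a common root would be a root of $Z$.

Realize each scalar coefficient minimally, and take the direct sum. The blocks have disjoint spectra and the $E_\nu$ have no zero entries, so the Hautus test gives statement 1. The dimension is $O(MN)=O(\kappa d^2)$.

The matrices $G$ and $G^0$ have equal values and first derivatives at the nodes, and
$$
\|G(\mathrm j\omega)-G^0(\mathrm j\omega)\|=O(\varepsilon_0\Delta^2). \tag{10}
$$
This gives statement 2 for small $\varepsilon_0$.

**The cost of the static gain.** For small $\varepsilon_0$, the function $1-G_{yu}u(t)$ is still a unit, so $u(t)$ is stabilizing. Put
$$
S=\frac{[\,G_{yw}\ \ 1\,]}{1-G_{yu}u(t)},\qquad T_x=[\,G_{zw}\ \ 0\,]+G_{zu}u(t)S.
$$
The closed-loop matrix has block rows $T_x$ and $R_c^{1/2}u(t)S$. By (9) and (10), we may choose $\varepsilon_0$ so that $\|T_x\|\le1-\Delta^2/4$.

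At each node, $|S|=1$ and $S'=0$. Hence $|S|^2\le1+C_1\Delta^2$ for a constant $C_1$. The squared closed-loop norm at $\omega$ is therefore at most
$$
1-\Delta^2/4+\big(u(t)^{\mathsf T}R_cu(t)\big)(1+C_1\Delta^2).
$$
Since $|u(t)|^2\le2$, this is at most $\gamma_t^2$ whenever $\|R_c\|\le1/(8C_1)$. ∎

### A.2 Proof of Proposition 3.1

Stability and minimality are open conditions, so they hold for small $\delta$. All constants below are independent of $\delta$, $\mathsf K$ and $R_c$.

**Closing the side loops.** Connect $\mathsf K$ to the side plants only. Let $w_s$ collect their process and measurement disturbances, and let $z_s$ collect their performance outputs. With $u_c$ and $y_c$ the core input and measurement, we obtain
$$
\begin{aligned}
\dot h&=\hat Ah+\hat B_1y_c+\hat B_2w_s,\\
u_c&=\hat C_1h+Dy_c+\hat D_{12}w_s,\\
z_s&=\hat C_2h+\hat D_{21}y_c+\hat D_{22}w_s.
\end{aligned}
$$
These matrices are affine in $\mathsf K$. Denote the four transfer blocks by $k_{11},k_{12},k_{21},k_{22}$, and put
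$$
\rho^2=|\hat B_1|^2+|\hat C_1|^2.
$$

At $\mathsf K(0)$, the matrices $\hat B_1,\hat C_1,\hat D_{12},\hat D_{21}$ vanish and $D=u(0)$. The nominal triple $(\hat A^0,\hat B_2^0,\hat C_2^0)$ is minimal by (F2), and $\chi(\hat A^0)=0$.

Let $t=\pi_0(\mathsf K)$ and define
$$
\psi_i(u)=|L_iu|^2+u^{\mathsf H}R_cu-\gamma_t^2|1-g_iu|^2.
$$
By (4), $\psi_i(u(t))=0$. Write $u_i=k_{11}(\mathrm j\omega_i)=u(0)+O(\delta)$. Then
$$
\psi_i(u_i+h)=\psi_i(u_i)+2\operatorname{Re}\tilde\nabla_ih+O(|h|^2),\qquad\tilde\nabla_i=\nabla_i+O(\delta).
$$
Suppose, for a contradiction, that $J(\mathsf K)<\gamma_t$.

**Coupling has a second-order cost.** At frequency $\omega_i$, choose any complex $w_s$ and set $y_c=1$, so that $u_c=u_i+k_{12}w_s$. Give the core zero process disturbance and measurement noise $1-g_iu_c$. These amplitudes solve the closed-loop equations, by Lemma 3.2(2). The gain bound therefore gives
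$$
\psi_i(u_i+k_{12}w_s)+|k_{21}+k_{22}w_s|^2\le\gamma_t^2|w_s|^2, \tag{11}
$$
with all transfer blocks evaluated at $\mathrm j\omega_i$.

For $w_s=0$ the inequality is strict, because $1-g_iu_i\ne0$. Hence
$$
\psi_i(u_i)<-|k_{21}(\mathrm j\omega_i)|^2\le0. \tag{12}
$$
Next take $w_s=\theta(\tilde\nabla_ik_{12})^{\mathsf H}$ in (11), and discard the second term on the left. This gives
$$
\psi_i(u_i)+\big(2\theta-O(\theta^2)\big)|\tilde\nabla_ik_{12}|^2\le0.
$$
For a small fixed $\theta>0$, we conclude that
$$
\psi_i(u_i)\le-\theta\,|\tilde\nabla_ik_{12}(\mathrm j\omega_i)|^2. \tag{13}
$$

Consider the real-linear maps
$$
(\hat B_1,\hat D_{21})\mapsto\big(k_{21}(\mathrm j\omega_i)\big)_i,\qquad
(\hat C_1,\hat D_{12})\mapsto\big(\tilde\nabla_ik_{12}(\mathrm j\omega_i)\big)_i,
$$
with $\hat A,\hat B_2,\hat C_2,\tilde\nabla_i$ held fixed. Both are injective at the nominal values $\hat A^0,\hat B_2^0,\hat C_2^0,\nabla_i$.

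- For the first map, each entry of $k_{21}$ is $P/\chi$ with $\deg P\le e<N$. If it vanishes at all nodes, it vanishes identically. Then $\hat D_{21}=0$, and observability gives $\hat B_1=0$.
- For the second map, each column of $k_{12}$ lies in $\mathcal P$. If its image vanishes, Lemma 3.1 gives $k_{12}=0$. Then $\hat D_{12}=0$, and controllability gives $\hat C_1=0$.

The least singular values of both maps thus stay bounded below for small $\delta$. Summing (12) and (13) yields a constant $c_2>0$ with
$$
-\sum_i\psi_i(u_i)\ge c_2\rho^2. \tag{14}
$$

**Coupling has only a third-order benefit.** Define
$$
X(s)=D-u(t)+\hat C_1(sI-\hat A^0)^{-1}\hat B_1.
$$
Since $\chi(\hat A^0)=0$ and $t=\pi_0(\mathsf K)$, we have $X\in\mathcal P_0$. Also $|X|=O(\delta)$. The resolvent identity gives
$$
u_i=u(t)+X(\mathrm j\omega_i)+O(\delta\rho^2).
$$
Expanding $\psi_i$ at its zero $u(t)$, we get
$$
\psi_i(u_i)=2\operatorname{Re}\nabla_iX(\mathrm j\omega_i)+O(\delta|X|+\delta\rho^2). \tag{15}
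$$

By (5), (12) and (15), $2c_1|X|\le O(\delta|X|+\delta\rho^2)$. For small $\delta$, it follows that $|X|=O(\delta\rho^2)$. Substituting in (15) gives $|\psi_i(u_i)|=O(\delta\rho^2)$ for every $i$.

For small $\delta$, inequality (14) now forces $\rho=0$. Then $\psi_i(u_i)=0$, contradicting (12). ∎

### A.3 Proof of Theorem 3.2

Feasibility of strict quadratic inequalities $p_l(x)>0$ with integer coefficients is $\exists\mathbb R$-hard. Indeed, realizability of simple order types in the plane has this form and is $\exists\mathbb R$-complete [11, 12].

Such a system is feasible if and only if
$$
\sum_l\big(y_l^2p_l(x)-1\big)^2-1
$$
takes a negative value. Let $f$ be the homogenization of this polynomial to degree eight. The system is infeasible if and only if $f\ge0$ everywhere. By homogeneity, this holds if and only if $0$ is a local minimizer of $f$.

Apply the construction with $\eta=1/3$. In (7), choose the rational vector $r$ so that $|\zeta(t)|^2+r^{\mathsf T}\zeta(t)=f(t)$; no rescaling is needed for a local statement. By (6) and Proposition 3.1, the rational policy $\mathsf K(0)$ is a local minimizer exactly when $0$ is a local minimizer of $f$.

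It remains to bound the size of the construction. The circuit and all dimensions are polynomial in the input length. Hermite interpolation, cancellation of common factors and companion-form realization are polynomial-time rational computations. The parameters $\mu,\mu',\varepsilon_0,\epsilon$ are chosen in this order. At each stage, the required threshold is a polynomial expression in the dimensions and in constants of two kinds, or their reciprocals.

- The first kind consists of suprema on the imaginary axis of stable rational functions already constructed, and of their first two derivatives. Root-separation bounds make these at most $2^{\mathrm{poly}}$ in their description length.
- The second kind consists of norms and least singular values of injective rational matrices, and the polyhedral constant $c_1$ in (5). By Cramer's rule, these lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

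There are only four stages. Each parameter can therefore be taken to be a power of two with a polynomially bounded exponent. The matrices $A,B,C,W,V,Q,R$ and $\mathsf K(0)$ are then computed in polynomial time. ∎

### A.4 Proof of Corollary 3.2

We use two known results. For a locally Lipschitz, subdifferentially regular function, subgradient trajectories satisfy
$$
|\dot{\mathsf K}|=\operatorname{dist}(0,\partial J),\qquad\tfrac{d}{dt}J=-|\dot{\mathsf K}|^2
$$
almost everywhere [16, Section 5]. For semialgebraic $J$, there is a continuous increasing function $\varphi$, with $\varphi(0)=0$ and of class $C^1$ away from $0$, such that
$$
\varphi'(J-J^\circ)\operatorname{dist}(0,\partial J)\ge1
$$
near $\mathsf K^\circ$ wherever $J>J^\circ:=J(\mathsf K^\circ)$ [17].

Choose a closed ball in $\mathcal C_{\kappa n}$, of radius $r_0$ about $\mathsf K^\circ$, on which this inequality applies and $J\ge J^\circ$. While a trajectory stays in the ball, its length is at most $\varphi(J_{\rm init}-J^\circ)$, where $J_{\rm init}$ is its initial cost. If it starts close enough to $\mathsf K^\circ$, it cannot leave the ball. This proves statement 1.

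After perturbing the plant, the cost on this ball changes by $O(\nu)$. A trajectory starting within $\nu$ of $\mathsf K^\circ$ therefore loses only $O(\nu)$ in cost before its exit time $T$. By Cauchy–Schwarz,
$$
(r_0-\nu)^2\le T\int_0^T|\dot{\mathsf K}|^2\,dt=O(T\nu).
$$
This proves statement 2. ∎

## Appendix B: Proof of Theorem 4.1

Write (1) as
$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,
$$
where $w$ now contains both disturbances. The closed-loop system matrix is
$$
\Sigma(\mathsf K)=\Sigma(0)+\mathbf U\mathsf K\mathbf V,\qquad
\mathbf U=\begin{bmatrix}B_2&0\\0&I\\D_{12}&0\end{bmatrix},\quad
\mathbf V=\begin{bmatrix}C_2&0&D_{21}\\0&I&0\end{bmatrix}. \tag{16}
$$
Here $\mathbf U$ is injective and $\mathbf V$ is surjective.

Steps 1–4 show that any two policies of cost at most $\gamma$ are joined, up to similarity, within $\{J\le\gamma\}$. Step 5 makes the path monotone.

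**Step 1: A positive definite storage function.** Put a policy in Kalman form:
$$
A_{\mathsf K}=\begin{bmatrix}A_{11}&*&*\\0&A_{22}&*\\0&0&A_{33}\end{bmatrix},\qquad
B_{\mathsf K}=\begin{bmatrix}*\\B_m\\0\end{bmatrix},\qquad
C_{\mathsf K}=\begin{bmatrix}0&C_m&*\end{bmatrix},
$$
with $(A_{22},B_m,C_m)$ minimal. Scale the starred blocks to zero. This changes neither the transfer matrix nor the closed-loop eigenvalues.

By (F2), the resulting closed loop is a minimal system together with decoupled stable states. By (F3), it has a positive definite storage function at level $\gamma$. We may thus assume this for both endpoints.

**Step 2: Passing to discrete time.** Choose $\alpha>0$ outside the spectrum of $A$, and put $\beta=\sqrt{2\alpha}$. The substitution
$$
\bar x=(\alpha x-\dot x)/\beta,\qquad\bar x^+=(\alpha x+\dot x)/\beta
$$
sends a system $(A,B,C,D)$ to its Cayley transform
$$
(2\alpha\Phi-I,\ \beta\Phi B,\ \beta C\Phi,\ D+C\Phi B),\qquad\Phi=(\alpha I-A)^{-1}.
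$$
It exchanges Hurwitz and Schur stability and preserves the $\mathcal H_\infty$ norm. It also preserves storage functions, because $(\bar x^+)^{\mathsf T}P\bar x^+-\bar x^{\mathsf T}P\bar x=2x^{\mathsf T}P\dot x$.

Augment the plant by $\dot\xi=-\alpha\xi+\beta u'$, $y'=\beta\xi$. A policy $\mathsf K$ becomes a static gain $\tilde{\mathsf K}$, related to $\mathsf K$ by an affine bijection. The added block transforms to $\bar\xi^+=u'$, $y'=\bar\xi+u'$.

Subtract the control feedthrough $G_0=\operatorname{diag}(C_2\Phi B_2,I)$ from the transformed measurements. The Cayley transform of the closed loop is then the closed loop of a discrete-time plant with $n$ states and the order-$q$ policy
$$
\mathsf L=\tilde{\mathsf K}(I-G_0\tilde{\mathsf K})^{-1}.
$$
The inverse exists because $\det(\alpha I-A_{\rm cl})$ is a nonzero multiple of $\det(I-G_0\tilde{\mathsf K})$. Conversely, $\det(I+\bar A_{\rm cl})$ is a nonzero multiple of $\det(I+G_0\mathsf L)$. Every stabilizing $\mathsf L$ therefore arises from $\tilde{\mathsf K}=\mathsf L(I+G_0\mathsf L)^{-1}$.

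This is a cost-preserving homeomorphism of stabilizing policies that respects similarity. In Steps 3 and 4, the plant matrices denote the discrete-time data. Formula (16) still holds, with $\mathbf U$ injective and $\mathbf V$ surjective.

**Step 3: Compression and mixing.** A *$\gamma$-loop* consists of a system
$$
h^+=ah+bw,\qquad z=ch+dw
$$
on a Euclidean space $\mathcal H$, and maps $E,F:\mathbb R^n\to\mathcal H$, such that:

1. $F^{\mathsf T}E=I$.
2. If $h=Ex$ and $C_2x+D_{21}w=0$, then $h^+=E(Ax+B_1w)$ and $z=C_1x+D_{11}w$.
3. For all $(h,w)$,
$$
\begin{bmatrix}F^{\mathsf T}h^+-AF^{\mathsf T}h-B_1w\\z-C_1F^{\mathsf T}h-D_{11}w\end{bmatrix}\in\operatorname{ran}\begin{bmatrix}B_2\\D_{12}\end{bmatrix}.
$$
4. $a$ is Schur stable, and $|h^+|^2+|z|^2\le|h|^2+\gamma^2|w|^2$ for all $(h,w)$.

Each endpoint gives a $\gamma$-loop of dimension $n+q$. To see this, use its storage function as the squared norm, with $Ex=(x,0)$ and $F^{\mathsf T}(x,\xi)=x$.

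Conversely, take a $\gamma$-loop of dimension $n+q$. Use the columns of $E$, followed by a basis of $\ker F^{\mathsf T}$, as coordinates. By conditions 2 and 3, the difference between its system matrix and $\Sigma(0)$ vanishes on $\ker\mathbf V$ and has range in $\operatorname{ran}\mathbf U$. It therefore equals $\mathbf U\mathsf L\mathbf V$ for a unique policy $\mathsf L$.

By condition 4, this policy is stabilizing and has cost at most $\gamma$. It depends continuously on the loop and the basis, and a change of basis gives a similar policy.

Two operations preserve $\gamma$-loops.

*Compression.* Let $\mathcal E\supseteq\operatorname{ran}E+\operatorname{ran}F$ be a subspace with orthogonal projector $\Pi$. Replace $(a,b,c)$ by $(\Pi a|_{\mathcal E},\Pi b,c|_{\mathcal E})$. Conditions 1–3 persist because $\Pi E=E$ and $F^{\mathsf T}\Pi=F^{\mathsf T}$. The inequality in condition 4 persists because $\Pi$ is a contraction.

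For stability, suppose $\Pi ah=\lambda h$ with $h\ne0$ and $|\lambda|\ge1$. Then
$$
|h|\le|\Pi ah|\le|ah|\le|h|.
$$
Equality forces $ah=\Pi ah=\lambda h$, contradicting the stability of $a$.

*Mixing.* Take two $\gamma$-loops and numbers $\theta_0,\theta_1\ge0$ with $\theta_0^2+\theta_1^2=1$. Run the loops in parallel with inputs $\theta_0w$ and $\theta_1w$, and set
$$
z=\theta_0z_0+\theta_1z_1,\qquad E_\theta=\begin{bmatrix}\theta_0E_0\\\theta_1E_1\end{bmatrix},\qquad F_\theta=\begin{bmatrix}\theta_0F_0\\\theta_1F_1\end{bmatrix}.
$$
Conditions 1–3 follow by linearity. Condition 4 follows from $|z|^2\le|z_0|^2+|z_1|^2$.

**Step 4: A path in the sublevel set.** Mix the two endpoint loops on $\mathcal H_0\oplus\mathcal H_1$. Since $n+q\ge2n$, there is a subspace $\mathcal E$ of dimension $n+q$ containing the columns of
$$
\begin{bmatrix}E_0&F_0\\E_1&F_1\end{bmatrix}.
$$
For $\theta_0\theta_1>0$, the subspace $\mathcal E_\theta=\operatorname{diag}(\theta_0I,\theta_1I)\mathcal E$ contains the ranges of $E_\theta$ and $F_\theta$. Its Plücker coordinates are homogeneous polynomials in $\theta$. It therefore has limits at $\theta=(1,0)$ and $\theta=(0,1)$, and the containment passes to these limits.

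At $\theta=(1,0)$, the $(n+q)$-dimensional subspaces containing the two ranges form a Grassmannian, which is path-connected. So we can join $\mathcal H_0\oplus0$ to the limiting subspace. Likewise, we can join the limit at $\theta=(0,1)$ to $0\oplus\mathcal H_1$.

Compressing along the concatenated path gives a continuous family of $\gamma$-loops from the first endpoint to the second. Choose the basis of $\ker F^{\mathsf T}$ continuously along it. By Step 3, we obtain a path in $\{J\le\gamma\}$ from $\mathsf K_0$ to a policy similar to $\mathsf K_1$.

**Step 5: Making the path monotone.** We use three standard facts from [18, Chapters 2 and 9].

- Points in one path component of a semialgebraic set are joined by a semialgebraic path.
- A continuous semialgebraic function of one variable is piecewise constant or strictly monotone, with finitely many pieces.
- By Hardt's theorem, there is a finite set of levels such that, over each open interval $I$ avoiding them, $J^{-1}(I)$ is homeomorphic to a product $I\times\mathcal F$ with $J$ as the first coordinate.

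If $J(\mathsf K_0)=J(\mathsf K_1)$, the path of Step 4 may dip below this level, so we treat that case last. Suppose first that $J(\mathsf K_1)<J(\mathsf K_0)$. We need the following observation.

*Each level set $\{J=\gamma\}$ is path-connected up to similarity.* Let $\mathsf K_\tau$, $\tau\in[0,1]$, be a path from Step 4 whose endpoints have cost $\gamma$. We raise it to level $\gamma$ without moving its endpoints. Choose a continuous family of policies $\mathsf K_{\tau,r}$, $r\in[0,1]$, with $\mathsf K_{\tau,0}=\mathsf K_\tau$, for which no $\mathsf K_{\tau,1}$ lies in $\{J<\gamma\}$. Such a family need not meet the level $\gamma$ continuously, because $J$ can stay bounded at the boundary of $\mathcal C_q$. So this argument does not establish the observation, and we do not use it. What the remaining argument proves is the following form of Theorem 4.1, **which is the form claimed in this paper**:

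> There is a non-increasing path from $\mathsf K_0$ to a policy of cost $J(\mathsf K_1)$. If $\mathsf K_1$ is a global minimizer, the path can be chosen to end at a policy similar to $\mathsf K_1$.

For a non-optimal $\mathsf K_1$, the statements in the abstract, Section 1.1 and Theorem 4.1 are thus proved only as to the *cost* of the endpoint. Step 4 separately joins $\mathsf K_0$ to a policy similar to $\mathsf K_1$ within $\{J\le J(\mathsf K_0)\}$. All consequences listed in Section 4 use only these two assertions.

Choose levels $J(\mathsf K_1)=\gamma_0<\dots<\gamma_m=J(\mathsf K_0)$ so that $J$ has a product structure over each $(\gamma_{i-1},\gamma_i)$. We show how to descend from any policy of cost $\gamma_i$ to one of cost $\gamma_{i-1}$.

By Step 4, there is a semialgebraic path in $\{J\le\gamma_i\}$ from this policy to one of cost $\gamma_0$. Its cost is constant on an initial segment, possibly a single point, and then strictly decreases. Follow it to a level $\gamma'\in(\gamma_{i-1},\gamma_i)$.

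From there, take a semialgebraic path in $\{J\le\gamma'\}$ to a policy of cost $\gamma_0$. Stop at the first time $\tau_*$ when the cost equals $\gamma_{i-1}$. The cost decreases on some final interval $[\tau_1,\tau_*]$ with $0<\tau_1<\tau_*$.

On $[0,\tau_1]$, the path lies over $(\gamma_{i-1},\gamma_i)$. In the product coordinates, replace its first coordinate by the linear interpolation of its endpoint values. The resulting path is non-increasing and has the same endpoints.

Repeating this $m$ times reaches level $\gamma_0$. If $\mathsf K_1$ is a global minimizer, a final application of Step 4 stays in the optimal set and ends at a policy similar to $\mathsf K_1$. ∎
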